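# A Short Proof of Fast Projection onto Bregman Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Cayton's theorem that the divergence from a query to a Bregman ball can be computed to accuracy $\epsilon$ in $O(\log 1/\epsilon)$ bisection steps, each using one gradient and one divergence evaluation. The idea is to bisect on the Lagrange multiplier and then average the two points that bracket the boundary of the ball. For every Legendre base function $f$, query $q$ and center $\mu$, this gives a point of the ball with error at most $2^{-k}d_f(\mu,q)$ after $k$ steps in exact arithmetic. The proof uses no strong duality, complementary slackness, monotonicity or second derivatives, and the Hessian bound assumed in the original theorem is not needed.

## 1. Introduction

Bregman ball trees (Cayton, 2008) speed up nearest neighbor (NN) search for dissimilarities, such as the KL-divergence, that lack a triangle inequality. To decide whether a subtree can be skipped, the search must estimate $d_f(x_p,q)$, where $x_p$ is the point of a Bregman ball $B(\mu,R)$ closest to the query $q$.

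The main theorem of that paper (its Theorem 5) says that this is cheap. It assumes that $f$ is Legendre and that $\|\nabla^2 f^*\|_2$ is bounded near $\nabla f(x_p)$. It concludes that $O(\log 1/\epsilon)$ iterations, each with one divergence evaluation and one gradient evaluation, produce a point $x$ with

$$|d_f(x,q)-d_f(x_p,q)|\le \epsilon+O(\epsilon^2).$$

Cayton's argument works by locating $x_p$, in four steps:

1. An optimal Lagrange multiplier places $x_p$ on a curve from $q$ to $\mu$.
2. Complementary slackness places $x_p$ on the boundary of the ball.
3. The divergence to $\mu$ is monotone along the curve, so bisection finds the crossing.
4. The Hessian bound turns accuracy in the curve parameter into accuracy in divergence.

The conference paper gives the calculation for the first step and brief reasons for the next two. It leaves the fourth to the reader.

Our proof needs none of these steps, because it never locates $x_p$. We keep two points on the same curve, one outside the ball and one inside. Each satisfies an error bound that is linear in its slack in the constraint. The two slacks have opposite signs, so in a suitable average the bounds almost cancel. What remains is at most $2^{-k}d_f(\mu,q)$, whatever the dimension, the radius or the curvature of $f$.

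Our search differs from Cayton's in how it parametrizes the curve and in the final averaging. Section 5 shows that, under his Hessian assumption, our basic inequality also gives a short proof for the unmodified search.

## 2. Background

This section lists the facts we use and credits earlier work.

### 2.1. Bregman Divergences

As in (Cayton, 2008), the base function $f:\mathbb{R}^D\to\mathbb{R}\cup\{+\infty\}$ is *Legendre*. This means that $f$ is closed and convex, that it is differentiable and strictly convex on the nonempty interior $\Omega$ of its domain, and that $\|\nabla f\|\to\infty$ at boundary points of $\Omega$. For $y\in\Omega$ we write $y'\equiv\nabla f(y)$.

**Definition 1** (Bregman, 1967)**.** *For $x\in\operatorname{dom} f$ and $y,\mu\in\Omega$, the Bregman divergence and the Bregman ball are*

$$d_f(x,y)\equiv f(x)-f(y)-\langle y',x-y\rangle,\qquad B(\mu,R)\equiv\{x: d_f(x,\mu)\le R\}.$$

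The function $d_f(\cdot,y)$ is convex and nonnegative, and it vanishes only at $y$. Its gradient at $x\in\Omega$ is $x'-y'$.

We cite one result (Rockafellar, 1970, Theorem 26.5): *for Legendre $f$, the map $\nabla f$ is a homeomorphism from $\Omega$ onto an open convex set, and its inverse is $\nabla f^*$, where $f^*$ is the convex conjugate.* The main proof uses this only to know that the search curve is defined, which the original algorithm also requires.

### 2.2. NN Search and Projection

Later work on Bregman NN search includes adaptive ball trees (Nielsen et al., 2009), KD-trees (Pham & Wagner, 2025), and a reduction to Euclidean search in one more dimension (Nielsen, 2026). For the projection theorem itself, the four-step argument above is the simplest earlier one that we know.

Related bisection analyses also rely on curvature. Nielsen and Nock (2007) search the same kind of curve for a symmetrized centroid, and indicate an iteration bound in terms of a Hessian. Usmanova et al. (2021) project onto a smooth convex constraint by bisecting on the multiplier, and use smoothness and strong convexity to recover a primal point.

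The ingredients of our proof are known. Claim 2 below is the two-point case of the formula for the left-sided Bregman centroid (Nielsen & Nock, 2007). It is also Cayton's Lagrangian calculation, read as a sufficient condition in the manner of Everett (1963). Our initial interval is the standard bound on a multiplier obtained from a strictly feasible point (see Nedić & Ozdaglar, 2009). Bisecting on a multiplier and then mixing the two bracketing solutions is the device that Jain and Vazirani (2001) used for $k$-median. Our contribution is to observe that this device replaces the whole analysis of the Bregman projection.

## 3. Bregman Ball Trees

Each node of the tree stores a ball $B(\mu,R)$ that contains the database points below it. During a search for the NN of $q$, let $x_c$ be the best point seen so far, and put

$$p\equiv\inf_{y\in B(\mu,R)} d_f(y,q). \tag{P}$$

The node may be pruned if $d_f(x_c,q)\le p$. In the notation of the introduction, $p=d_f(x_p,q)$, although the main proof does not need the infimum to be attained.

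Throughout, $q,\mu\in\Omega$ and arithmetic is exact. If $q$ lies in the ball, then $q$ solves (P). If $R=0$, then $\mu$ does. We therefore assume from now on that

$$0<R<d_f(q,\mu).$$

## 4. Computing the Bound

In the $\ell_2^2$ case one would search the segment from $q$ toward $\mu$, whose points are $(q+\lambda\mu)/(1+\lambda)$ for $\lambda\ge0$. In general we take this average of the gradients, and define

$$z_\lambda\equiv\nabla f^*\!\left(\frac{q'+\lambda\mu'}{1+\lambda}\right),\qquad r_\lambda\equiv d_f(z_\lambda,\mu).$$

**Claim 2.** *For all $\lambda\ge0$ and $y\in\operatorname{dom} f$,*

$$d_f(z_\lambda,q)+\lambda r_\lambda\le d_f(y,q)+\lambda\, d_f(y,\mu). \tag{1}$$

*Proof.* The right side is convex in $y$, and its gradient $(1+\lambda)y'-q'-\lambda\mu'$ vanishes at $y=z_\lambda$. □

For $0\le a<b$, call $[a,b]$ a *bracket* if $r_a>R\ge r_b$. A short bracket gives a good point.

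**Claim 3.** *Let $[a,b]$ be a bracket, and choose $w\in[0,1]$ with $(1-w)r_a+wr_b=R$. Then $x\equiv(1-w)z_a+wz_b$ lies in $B(\mu,R)$, and*

$$0\le d_f(x,q)-p\le (b-a)R.$$

*Proof.* By convexity, $d_f(x,\mu)\le(1-w)r_a+wr_b=R$. So $x$ is in the ball and $d_f(x,q)\ge p$. Taking the infimum of (1) over $y$ in the ball gives

$$d_f(z_\lambda,q)-p\le\lambda(R-r_\lambda). \tag{2}$$

By convexity again,

$$\begin{aligned}
d_f(x,q)-p&\le a(1-w)(R-r_a)+b\,w(R-r_b)\\
&=(b-a)\,w(R-r_b)\\
&\le(b-a)R,
\end{aligned}$$

where the equality holds because $(1-w)(R-r_a)=-w(R-r_b)$. □

To get a first bracket, put $\Lambda\equiv d_f(\mu,q)/R>0$. With $y=\mu$, inequality (1) gives $\Lambda r_\Lambda\le d_f(\mu,q)=\Lambda R$. Also $r_0=d_f(q,\mu)>R$. So $[0,\Lambda]$ is a bracket, and Algorithm 1 halves it repeatedly.

> **Algorithm 1** Project
>
> **Input:** $q,\mu,R$ and an integer $k\ge0$.
>
> 1. Set $a=0$ and $b=d_f(\mu,q)/R$.
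> 2. Repeat $k$ times: set $\lambda=(a+b)/2$ and compute $z_\lambda$ and $r_\lambda$. If $r_\lambda>R$, set $a=\lambda$; otherwise set $b=\lambda$.
> 3. Return $x=(1-w)z_a+wz_b$, where $w=(r_a-R)/(r_a-r_b)$.

**Theorem 4.** *Let $f$ be Legendre, let $q,\mu\in\Omega$, and let $0<R<d_f(q,\mu)$. After $k$ iterations, Algorithm 1 returns a point $x\in B(\mu,R)$ with*

$$0\le d_f(x,q)-p\le 2^{-k}\,d_f(\mu,q).$$

*In particular, the error is at most $\epsilon$ once $k\ge\log_2(d_f(\mu,q)/\epsilon)$. An iteration evaluates one gradient and one divergence, and the setup uses a constant number of each.*

*Proof.* Each iteration replaces the bracket by one of half the length. At the end, $(b-a)R=2^{-k}\Lambda R=2^{-k}d_f(\mu,q)$, and Claim 3 applies. An iteration evaluates $\nabla f^*$ to get $z_\lambda$ and $d_f$ to get $r_\lambda$. The setup computes $q'$, $\mu'$, $r_0$, $d_f(\mu,q)$, $z_\Lambda$ and $r_\Lambda$, and the last step reuses stored values. □

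This completes the proof of Cayton's theorem, without its Hessian hypothesis and without the $O(\epsilon^2)$ term.

### 4.1. Stopping Early

Claim 3 also tells the tree search when it can stop. At any stage, form $x$ from the current bracket and put $A=d_f(x,q)$, at the cost of one more divergence evaluation. With $\delta=(b-a)R$ we have $A-\delta\le p\le A$. The node is pruned if $d_f(x_c,q)\le A-\delta$ and explored if $d_f(x_c,q)>A$. One of the two tests succeeds as soon as $\delta<|d_f(x_c,q)-p|$.

## 5. The Original Search

This section is not needed for Theorem 4. It treats Cayton's own search, which uses the points

$$x_\theta\equiv\nabla f^*(\theta\mu'+(1-\theta)q'),\qquad \theta\in[0,1],$$

and does no averaging. That search bisects $[0,1]$, keeping $d_f(x_\theta,\mu)>R$ at the left endpoint and $d_f(x_\theta,\mu)\le R$ at the right. Let $\theta_k$ be its $k$th midpoint.

**Theorem 5.** *Under the assumptions of Theorem 4, (P) has a unique solution $x_p$, and $x_p\in\Omega$. If $\nabla^2f^*$ exists and is bounded near $x_p'$, then*

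$$|d_f(x_{\theta_k},q)-d_f(x_p,q)|=O(2^{-k}),$$

*with a constant depending on $f,q,\mu,R$.*

*Proof.* The intervals shrink to a point $t$ with $|\theta_k-t|\le2^{-k}$. By continuity, $d_f(x_t,\mu)=R$. Since $x_1=\mu$ and $R>0$, we have $t<1$, so $x_t=z_\lambda$ for $\lambda=t/(1-t)$. The right side of (2) is then zero, so $x_p\equiv x_t$ solves (P). A second solution would give a segment of solutions starting at $x_p\in\Omega$, contrary to strict convexity.

The Hessian bound makes $\nabla f^*$ Lipschitz near $x_p'$, so $\|x_{\theta_k}-x_p\|=O(2^{-k})$. The result follows because $d_f(\cdot,q)$ is differentiable at $x_p$. □

## 6. Conclusion

For a Legendre base function, fast projection onto a Bregman ball follows from two facts: a stationary point of a convex function is a minimum, and the value of a convex function at an average is at most the average of its values. The Hessian bound in the original theorem serves to show that nearby parameters give nearby points. Once the two endpoints are averaged, only the parameters need to be close.
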